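# Density and Hazard Rate of Right Censored Scale Mixtures beyond the End of Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider right censored lifetimes whose follow-up stops at a finite time $\tau$. The lifetime is the product of a baseline variable $T_0$, with an arbitrary known density, and an independent factor with unknown law. Let $\varphi(\xi)=\mathbb E\,T_0^{-i\xi}$. When $\mathbb E|\log T_0|<\infty$, the model is identified on the whole half-line if and only if Krein's integral $\int \log|\varphi(\xi)|(1+\xi^2)^{-1}d\xi$ diverges. If it diverges and $\log T_0$ is also infinitely divisible, a truncation of this integral gives the exact order of the time up to which uniformly consistent estimation is possible. We also show that the minimax squared error for the distribution function, the density and the hazard rate at $t>\tau$ is a Wiener–Kolmogorov prediction error, up to powers of $\log n$. This last result assumes stretched exponential decay of $\varphi$ and of the tails of $\log T_0$, a censoring survival function that vanishes at most polynomially at $\tau$, and a survival probability at $t$ that is bounded below. One estimator, with no bandwidth, attains all the upper bounds.

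*Key words and phrases.* Kaplan–Meier, gamma mixtures, density and hazard functions, insufficient follow-up, logarithmic integral, minimax risk.

*MSC 2020:* 62G07, 62N02, 62C20.

## 1 Introduction

Clinical studies usually end while many subjects are still alive, yet the survival curve is often needed at later times (Jackson, 2023). Bouezmarni, El Ghouch, and Mesfioui (2011) smooth the Kaplan–Meier estimator with the gamma kernel of Chen (2000). Their aim is to estimate the density and the hazard rate on the whole support of the lifetime. They allow the support of the censoring time to end first, as in their Model A, where exponential lifetimes are censored uniformly on a bounded interval. Their kernel corrects the boundary at zero. After the end of follow-up, however, a twice differentiable density is not identified. Recent work on gamma kernels (Breuil and Kaakaï, 2025; Ouimet, 2026) does not address that region. We ask what structure makes it accessible, how far into it one can go, and with what accuracy.

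A standard structure is unobserved heterogeneity, in which each subject runs through a baseline lifetime at an individual speed. This is the accelerated failure time model with omitted covariates (Keiding, Andersen, and Klein, 1997). It contains the mixtures of gamma kernels of bounded shape, and the exponential and Weibull mixtures of Jewell (1982) and Heckman and Singer (1984) with a given shape.

Existing results on extrapolation use extreme value assumptions (Escobar-Bach and Van Keilegom, 2019) or analytic continuation (Ibragimov, 2006; Demanet and Townsend, 2019). The closest work to ours is Brown and Grabovsky (2024). They prove that two exponential mixtures with relative $L_2$ discrepancy $\epsilon$ on $[0,\tau]$ have worst-case discrepancy $\epsilon^{(2/\pi)\arcsin(\tau/t)+o(1)}$ at $t>\tau$. Their problem is deterministic, and their solution diagonalizes an operator specific to the exponential baseline.

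In this paper we treat censored samples and a general baseline, which need not be analytic. In logarithmic time, follow-up is a half-line and the model is a convolution. This is the setting of the prediction theory of Krein (1945) and Wiener (1949). We show that the objects of that theory determine identification (Theorem 1), the horizon of consistent estimation (Theorem 2), and the minimax risk (Theorem 3).

The uniqueness part of Theorem 1 follows directly from a classical theorem of Paley and Wiener (1934). Related uniqueness questions for distributions known on a half-line are discussed by Rossberg, Jesiak, and Siegel (1985). To our knowledge the converse, the horizon and the general risk formula are new. The main obstacle is that prediction theory produces square integrable perturbations, whereas a mixing distribution must have finite mass.

Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 evaluates them for particular baselines. All proofs are in the Appendix.

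## 2 Methodology

The survival times $T_1,\dots,T_n$ are i.i.d. with distribution $F$. They are independent of the i.i.d. censoring times $C_1,\dots,C_n$, which have distribution $G$. We observe $X_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$, with $n\ge3$. Write $\bar F=1-F$ and $\bar G=1-G$. We assume throughout that
$$0<\tau:=\sup\{t:G(t)<1\}<\infty .$$

Fix a positive variable $T_0$ with a known density. Let $\kappa$ be the density of $W=\log T_0$, and let $\varphi(\xi)=\mathbb E e^{-i\xi W}$. The model $\mathcal M$ consists of the laws of $\Theta T_0$, where $\Theta>0$ is independent of $T_0$ and otherwise arbitrary. Each $F\in\mathcal M$ has a density $f$ and a hazard rate $h=f/\bar F$.

Let $Y(x)=\#\{i:X_i\ge x\}$. The estimator of Kaplan and Meier (1958) is
$$\hat F(x)=1-\prod_{i:\,X_i\le x,\ \delta_i=1}\Big(1-\frac1{Y(X_i)}\Big).$$
We apply the minimum distance method of Wolfowitz (1957). Put
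$$d(F')=\sup_x \frac{Y(x)}n\,|\hat F(x)-F'(x)|,$$
and choose $\tilde F\in\mathcal M$ such that
$$d(\tilde F)\le\inf_{\mathcal M}d+1/n. \tag{1}$$
A measurable choice is the first element satisfying (1) in a fixed sequence that is uniformly dense in $\mathcal M$. We estimate $f$ by the density $\tilde f$ of $\tilde F$, and $h$ by
$$\tilde h=\tilde f/\max(1-\tilde F,\,1/\log n).$$
These estimators use neither $G$ nor $\tau$. For a gamma baseline, $\tilde f$ is a mixture of gamma kernels with fitted scales and weights.

## 3 Asymptotic properties

Define
$$K_n=\frac1\pi\int_0^\infty\log\frac1{|\varphi(\xi)|^2+1/n}\,\frac{d\xi}{1+\xi^2},\qquad K_\infty=\frac1\pi\int_0^\infty\log\frac1{|\varphi(\xi)|^2}\,\frac{d\xi}{1+\xi^2}.$$
Then $K_n\uparrow K_\infty\le\infty$. The first theorem decides whether extrapolation is possible.

**Theorem 1**

*(a) If $K_\infty=\infty$, every $F\in\mathcal M$ is determined within $\mathcal M$ by its restriction to $[0,\tau)$. Moreover, for every $t<\infty$,*
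$$\sup_{F\in\mathcal M}\mathbb E\sup_{x\le t}|\tilde F(x)-F(x)|\to0,$$
*and $\mathbb E\int_0^\infty|\tilde f-f|\to0$ for every $F\in\mathcal M$.*

*(b) If $K_\infty<\infty$ and $\mathbb E|W|<\infty$, then for every $t>\tau$ two members of $\mathcal M$ agree on $[0,\tau]$ and differ at $t$. They give the same law to the observations.*

We do not know whether the moment condition in (b) can be removed.

Next we let the target time grow with $n$. We use the following condition.

**(i)** $\varphi$ is continuously differentiable, and $|\varphi'(\xi)|\le A(1+|\xi|)|\varphi(\xi)|$ for some constant $A$.

Differentiating the Lévy–Khintchine formula shows that (i) holds whenever $W$ is infinitely divisible with finite mean.

**Theorem 2** *Assume (i) and $K_\infty=\infty$, and let $t_n>0$. If $t_ne^{-K_n}\to0$, then*
$$\sup_{F\in\mathcal M}\mathbb E\sup_{x\le t_n}|\tilde F(x)-F(x)|\to0 .$$
*Otherwise, with the infimum taken over all estimators,*
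$$\limsup_n\ \inf_{\hat Z}\ \sup_{F\in\mathcal M}\mathbb E\big(\hat Z-F(t_n)\big)^2>0 .$$

The horizon therefore has exact order $e^{K_n}$, for every censoring distribution with $0<\tau<\infty$.

We turn to rates. Let $Z$ stand for any one of $F(t)$, $tf(t)$ and $th(t)$, and let $\tilde Z$ be the corresponding estimator from Section 2. Fix $\beta\in(0,1)$ and put
$$\mathcal M_t=\{F\in\mathcal M:\bar F(t)\ge\beta\},\qquad R_n(t)=\inf_{\hat Z}\sup_{F\in\mathcal M_t}\mathbb E(\hat Z-Z)^2 .$$
The competing estimators $\hat Z$ may depend on $G$. For $\operatorname{Re}z>0$ define
$$O_n(z)=\exp\Big\{\frac1\pi\int_0^\infty\frac{z\,\log(|\varphi(\xi)|^2+1/n)}{z^2+\xi^2}\,d\xi\Big\}.$$
When $\varphi$ is integrable, there is a real $c_n\in L_2(0,\infty)$ with
$$O_n(z)=n^{-1/2}+\int_0^\infty e^{-zx}c_n(x)\,dx;$$
see (10) below. Set
$$\rho_n(s)=\frac1n+\int_0^sc_n(x)^2dx .$$
The integral has a classical meaning. Consider a stationary signal with spectral density $|\varphi|^2$, observed in white noise with spectral density $1/n$. The integral is the error of prediction at lead $s$ minus the error of filtering.

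**Theorem 3** *Let $B\ge\max(2,\log n)$, and assume*

**(ii)** $\ \mathbb P(|W|>B)+\int_{|\xi|>B}|\varphi(\xi)|\,d\xi\le n^{-2}$,

**(iii)** $\ \bar G(\tau e^{-u})\ge c_0u^\gamma$ *for $0<u\le1$, where $c_0>0$ and $\gamma\ge0$.*

*Then for $t=\tau e^s$ with $0<s\le B$, and for each of the three targets,*
$$B^{-C}\rho_n(s)\le R_n(t)\le\sup_{F\in\mathcal M_t}\mathbb E(\tilde Z-Z)^2\le B^C\rho_n(s).$$
*The constant $C$ depends only on $\beta,c_0,\gamma$.*

Under (ii) the densities are continuous on $(0,\infty)$, and we use these versions. If $\mathbb P(|W|>x)$ and $|\varphi(x)|$ are $O(e^{-x^a})$ for some $a>0$, then $B$ can be a power of $\log n$. Condition (iii) covers uniform censoring and censoring at a fixed time.

A monotonicity assumption makes the risk explicit.

**Proposition 1** *Let $B\ge\max(2,\log n)$ satisfy (ii), and suppose that $|\varphi|$ is nonincreasing on $[0,\infty)$. For $t=\tau e^s$ with $0<s\le B$, the quantity $\rho_n(s)$ is within a factor $B^C$ of*
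$$\inf_{p>0}\ \Big(\frac t\tau\Big)^{2p}\exp\Big\{\frac2\pi\int_0^\infty\frac{p\,\log(|\varphi(\xi)|^2+1/n)}{p^2+\xi^2}\,d\xi\Big\}, \tag{2}$$
*where $C$ is an absolute constant.*

## 4 Application

In this section $L=\log n$, the rates assume (iii), and $\approx$ means equality up to a power of $L$. Put
$$w_n=-\tfrac12\log(|\varphi|^2+1/n),\qquad \Phi(z)=\frac1\pi\int_{\mathbb R}\frac{z\,w_n(\xi)}{z^2+\xi^2}\,d\xi .$$
Then $O_n=e^{-\Phi}$ and $K_n=\Phi(1)$, and (2) equals $\exp\{-2\sup_p(\Phi(p)-ps)\}$. For monotone $|\varphi|$, Fubini's theorem gives
$$\Phi(z)=w_n(0)+\frac2\pi\int_0^\infty\arctan(z/r)\,dw_n(r). \tag{3}$$

**Gamma, Weibull and log-logistic baselines.** Here $W$ is infinitely divisible (Steutel and van Harn, 2004) and has exponential tails. The product formula for the gamma function shows that $|\varphi|$ decreases. Stirling's formula gives $-\log|\varphi(\xi)|=\alpha\xi+O(\log(2+\xi))$ for $\xi\ge0$. The constant $\alpha$ is $\pi/2$ for every gamma shape, $\pi/(2a)$ for Weibull shape $a$, and $\pi/a$ for log-logistic shape $a$. Hence $K_n=(2\alpha/\pi)\log L+O(1)$.

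For the rate, we may replace $w_n$ by $\min(\alpha\xi,L/2)$, with a uniform error $O(\log L)$. With $R=L/(2\alpha)$, (3) then gives
$$\Phi'(p)=\frac\alpha\pi\log\Big(1+\frac{R^2}{p^2}\Big),\qquad \Phi(p)-p\Phi'(p)=\frac L\pi\arctan\frac pR .$$
Solving $\Phi'(p)=s$ yields, for fixed $t>\tau$,
$$e^{K_n}\asymp(\log n)^{2\alpha/\pi},\qquad R_n(t)\approx n^{-\frac2\pi\arcsin\{(\tau/t)^{\pi/(2\alpha)}\}} .$$
For the exponential baseline this is the exponent of Brown and Grabovsky (2024). Under the uniform censoring of Model A, the minimax risk over gamma mixtures at $t=2\tau$ is $\approx n^{-1/3}$.

**Lognormal baseline.** Let $W$ be normal with variance $\sigma^2$. Then $w_n=\frac12\min(\sigma^2\xi^2,L)+O(1)$, and
$$e^{K_n}\asymp\exp\Big(\frac{2\sigma}\pi\sqrt{\log n}\Big).$$
Substitute $p=\sigma^{-1}\sqrt L\cot\theta$ in (3), with $0<\theta<\pi/2$. We find
$$R_n(t)\approx n^{-1+\frac2\pi(\theta+\cot\theta-\theta\cot^2\theta)}\quad\text{when}\quad \log\frac t\tau=\frac{2\sigma\sqrt L}\pi(1-\theta\cot\theta).$$
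For fixed $t>\tau$, an expansion at $\theta=0$ gives the nearly parametric rate
$$R_n(t)=\frac1n\exp\Big\{(1+o(1))\Big(\frac{32\log(t/\tau)}{3\pi\sigma}\Big)^{1/2}(\log n)^{3/4}\Big\}.$$

**Baselines that are not analytic.** Let $W$ be infinitely divisible with
$$-\log\varphi(\xi)=\frac2\pi\int_0^1\frac{1-\cos\xi x}{x^2\log(e/x)}\,dx=\frac\xi{\log\xi}+O\Big(\frac\xi{\log^2\xi}\Big),\qquad\xi\to\infty .$$
The expansion follows by substituting $u=\xi x$ and splitting at $u=\sqrt\xi$. The function $\varphi$ is positive and has no exponential moment, so $\kappa$ is not analytic at zero. Nevertheless Theorem 2 applies, with horizon $e^{K_n}\asymp(\log\log n)^{2/\pi}$. If $\log(e/x)$ is replaced by its square, then $K_\infty<\infty$ and identification fails.

Identification does not even require continuity. If $\kappa(x)$ is proportional to $(\sin x/x)^4I(\cos10x>0)$, then $\varphi$ vanishes on $(4,6)$, and Theorem 1(a) applies.

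## Appendix

Let $\varepsilon=n^{-1/2}$ and $L=\log n$, and keep the notation $w_n,\Phi$ of Section 4. Since $\operatorname{Re}\Phi$ is the Poisson integral of $w_n$,
$$\varepsilon\le|O_n|\le\sqrt2,\qquad |O_n(i\xi)|^2=|\varphi(\xi)|^2+\varepsilon^2 .$$

We work in logarithmic time $x=\log(t/\tau)$. In this scale a member of $\mathcal M$ has density $\kappa*\Pi$, where $\Pi$ is a probability measure. For a finite signed measure $q$, with total variation $\|q\|$, we write
$$\nu=\kappa*q,\qquad D(x)=\int_{-\infty}^x\nu .$$
If $q=\Pi'-\Pi$, then $D$ represents $F'-F$ and $\nu$ represents $t(f'-f)$. Here the primes label a second member of $\mathcal M$.

Let $\hat u(\xi)=\int e^{-i\xi x}u(x)dx$, and let $\mathcal Lu$ be the Laplace transform of a function on $(0,\infty)$. We use three facts about the right half-plane (Koosis, 1998).

- $\mathcal L$ maps $L_2(0,\infty)$ onto the Hardy space $H^2$, and $\mathcal Lu$ has boundary values $\hat u$.
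- For $v\in L_2$, the Cauchy integral $\pi^{-1}\int v(\eta)(z-i\eta)^{-1}d\eta$ lies in $H^2$, with boundary norm at most $2\|v\|_2$. The map from $v$ to these boundary values commutes with differentiation. For even $v$ the kernel may be replaced by $z/(z^2+\eta^2)$.
- For $u\in L_1(0,\infty)$ and $p>0$,
$$\log|\mathcal Lu(p+iy)|\le\frac1\pi\int\frac{p\,\log|\hat u(\xi)|}{p^2+(\xi-y)^2}\,d\xi. \tag{4}$$

Since $|\hat\nu|\le\|q\|\,|\varphi|$, inequality (4) has the following consequence.

**(U)** If $K_\infty=\infty$ and $\kappa*q$ vanishes a.e. on a half-line $(-\infty,x)$, then $\kappa*q=0$ a.e.

The next two lemmas reduce the statistical problem to deterministic ones, in the manner of Donoho and Liu (1991).

**Lemma 1** *(a) If $F\in\mathcal M$ and $p=\mathbb P(X_1\ge t)>0$, then*
$$\mathbb E\sup_{[0,t]}|\tilde F-F|^2\le 328/(np^2).$$

*(b) Suppose that $\sup_{[0,t_n]}|F_n'-F_n|\to0$ for all sequences $F_n,F_n'\in\mathcal M$ with $\sup_{[0,\tau/2]}|F_n'-F_n|=O(\varepsilon)$. Then $\sup_{\mathcal M}\mathbb E\sup_{[0,t_n]}|\tilde F-F|\to0$.*

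**Proof of Lemma 1.** (a) We follow Gill (1983). The process
$$\mathbb M(u)=\sum_i\delta_iI(X_i\le u)-\int_0^uY\,dF/\bar F$$
is a martingale with $\mathbb E\,\mathbb M(\infty)^2\le n$. For $u\le\max_iX_i$,
$$\hat F(u)-F(u)=\bar F(u)\int_0^u\frac{d\mathbb V}{\bar FY},\qquad \mathbb V(u)=\int_0^u(1-\hat F(v-))\,d\mathbb M(v).$$
The function $1/(\bar FY)$ is positive and nondecreasing. Integration by parts therefore gives $n\,d(F)\le2\sup|\mathbb V|$, and Doob's inequality gives $\mathbb E\,d(F)^2\le16/n$.

By (1), $\sup(Y/n)|\tilde F-F|\le2d(F)+1/n$, and the right side has second moment at most $81/n$. We use this bound on the event $Y(t)\ge np/2$. The complement has probability at most $4/(np)$ by Chebyshev's inequality.

(b) Fix $\alpha\in(0,1)$. Let $t_\alpha$ be the smaller of $\tau/2$ and a point where $\bar F=\alpha$. By (a), with probability at least $1-\alpha$ we have $|\tilde F-F|\le C_\alpha\varepsilon$ on $[0,t_\alpha]$, where $C_\alpha$ does not depend on $F$. If $t_\alpha=\tau/2$, the hypothesis applies. Otherwise monotonicity gives $|\tilde F-F|\le\alpha+C_\alpha\varepsilon$ everywhere. Let $n\to\infty$ and then $\alpha\to0$. ■

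**Lemma 2** *Let $\|q\|\le1$, let $U$ be a probability measure, and put*
$$J=\int_{-\infty}^0\frac{\nu^2}{\kappa*(|q|+U)} .$$
*Suppose $0<a\le1/4$ and $8naJ\le1$. Let $F_\pm$ have densities $g_\pm=a\,\kappa*(q^\pm+U)$ in logarithmic time, with the remaining mass at $+\infty$. For $Z=F(t)$, the minimax squared error over $\mathcal M$ is at least*
$$\{Z(F_+)-Z(F_-)\}^2/16 .$$
*If $\varphi$ is integrable and $1-2a>\beta$, the same bound holds for $R_n(t)$ and all three targets.*

Note that translating $q$ and $U$ together to the right does not increase $J$.

**Proof of Lemma 2.** The Cauchy–Schwarz inequality gives
$$\int_{-\infty}^0|\nu|\le\sqrt{2J}. \tag{5}$$
An observation is almost surely a function of $C_i$ and $\min(T_i,\tau)$. The squared Hellinger distance between the two laws of $\min(T_i,\tau)$ is at most
$$\int_{-\infty}^0\frac{(g_+-g_-)^2}{g_++g_-}+\frac{a^2D(0)^2}{\bar F_+(\tau)+\bar F_-(\tau)}\le aJ+2a^2J\le\frac1{4n}.$$
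The laws of the two samples are thus at total variation distance at most $1/2$. Le Cam's two-point inequality gives the bound.

To obtain members of $\mathcal M$, put the remaining mixing mass at a point $x_0$ and let $x_0\to\infty$. The laws of the observations converge in total variation, and $F(t)$ converges. If $\varphi$ is integrable, then $\kappa$ vanishes at infinity, so $f(t)$ and $h(t)$ converge too. ■

**Proof of Theorem 1.** (a) Identification follows from (U).

For uniform consistency we verify the hypothesis of Lemma 1(b), measuring logarithmic time from $\tau/2$. Let $\|q_n\|\le2$ and $\sup_{x\le0}|D_n(x)|\to0$. Every subsequence has a further subsequence along which $q_n$ converges vaguely to some $q$.

The function $z\mapsto\mathbb P(x<W+z\le x')$ is continuous and vanishes at infinity. Hence $D_n(x')-D_n(x)\to\int_x^{x'}\kappa*q$. It follows that $\kappa*q$ vanishes on $(-\infty,0)$, and by (U) it vanishes everywhere. So $D_n\to0$ pointwise. The $D_n$ are equicontinuous because $\kappa$ is integrable. The convergence is therefore uniform on each half-line $(-\infty,s]$.

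For fixed $F$, letting $t\to\infty$ shows that $\Delta=\sup|\tilde F-F|\to0$ in probability. Let $g,\tilde g$ be the densities in logarithmic time, and let $u_r$ be the uniform density on $[0,r]$. Then
$$\|\tilde g-g\|_1\le2\|\kappa-\kappa*u_r\|_1+2\int\min(g*u_r,\,2\Delta/r).$$
Take expectations, and let $n\to\infty$ and then $r\to0$.

(b) We adapt a construction of Carleson (1952). The function $\psi=|\varphi|$ is Lipschitz with constant $\ell=\max(1,\mathbb E|W|)$. Since $K_\infty<\infty$, it is positive a.e., and
$$\Xi(z)=\int\Big\{\frac1{z+\psi(\eta)-i\eta}-\frac{i\eta}{1+\eta^2}\Big\}\log\frac e{\psi(\eta)}\,d\eta$$
is analytic off the curve $\{i\eta-\psi(\eta):\eta\in\mathbb R\}$. Its real part is nonnegative in the right half-plane.

Suppose $\psi(\xi)>0$. For $|\eta-\xi|\le\psi(\xi)/(2\ell)$, the ratio $\psi(\eta)/\psi(\xi)$ lies in $[1/2,3/2]$. Keeping only these $\eta$ gives
$$\operatorname{Re}\Xi(i\xi)\ge\frac1{5\ell}\log\frac1{\psi(\xi)} .$$
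The Lipschitz property and $\psi\le1$ also give
$$\psi(\eta)^2+(\xi-\eta)^2\ge c\,\psi(\xi)^2\,\frac{1+\eta^2}{1+\xi^2},$$
so that $|\Xi'(i\xi)|\le C(1+\xi^2)\psi(\xi)^{-2}$.

The function $\Psi(z)=(1+z)^{-3}e^{-15\ell\,\Xi(z)}$ is a nonzero element of $H^2$. Put $Q(\xi)=\Psi(i\xi)/\varphi(\xi)$, with $Q=0$ at the zeros of $\varphi$. Off those zeros,
$$|Q|\le\psi^2(1+\xi^2)^{-3/2},\qquad |Q'|\le|Q|\big(3+15\ell|\Xi'|+\ell/\psi\big)\le C(1+\xi^2)^{-1/2}.$$
Thus $Q$ is Lipschitz on $\mathbb R$, and $Q,Q'\in L_2$. Hence $Q=\hat q$ with $(1+|x|)q\in L_2$, and in particular $q\in L_1$. Since $\hat\nu=\Psi(i\,\cdot)$ a.e., $\nu$ is nonzero and vanishes on $(-\infty,0)$. Taking the real or imaginary part, we may assume that $q$ is real.

Let $s=\log(t/\tau)$. Translate $q$ so that the support of $\nu$ starts at $0$. Then $D(x)\ne0$ for some $x\in(0,s]$, and a further translation to the right gives $D(s)\neq0$. Now replace $q$ by $q-q(\cdot-s)$. This leaves $\nu$ unchanged on $(-\infty,s)$ and makes $\int q=0$. The normalized positive and negative parts of $q$ are the required mixing distributions. ■

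**Proof of Theorem 2.** By (i), $\varphi$ has no zeros and $-\log|\varphi|\le C(1+\xi^2)$. Therefore
$$|w_n|\le\min\{C(1+\xi^2),L\},\qquad |w_n'|\le C(1+|\xi|),\qquad K_n=O(\sqrt L). \tag{6}$$

*Consistency.* We again use Lemma 1(b), measuring logarithmic time from $\tau/2$. Let $s_n=\log(2t_n/\tau)$, so that $K_n-s_n\to\infty$. Let $q=q_n$ satisfy $\|q\|\le2$ and $\sup_{x\le0}|D(x)|=O(\varepsilon)$. Define
$$\omega(x)=\int_{-1}^1e^{i\zeta x/L}(1-|\zeta|)\,d\zeta,\qquad \mu=\omega\,\nu\,1_{(0,\infty)} .$$
Then $0\le\omega\le1$ and $\|\mu\|_1\le2$.

For $|\xi|\le L$, condition (i) bounds the Fourier transform of $\omega\nu$ by
$$2\sup_{|\zeta|\le1}|\varphi(\xi-\zeta/L)|\le C|\varphi(\xi)|.$$
Integration by parts bounds that of $\omega\nu1_{(-\infty,0)}$ by $C\varepsilon L(1+|\xi|)$. For large $n$, the inequality $|\varphi(\xi)|<\varepsilon L$ forces $L\le C\xi^2$. Combining these facts,
$$|\hat\mu(\xi)|\le C(1+|\xi|)^3e^{-w_n(\xi)},\qquad|\xi|\le L .$$

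Fix $b\ge1$, and let $z=p+iy$ with $p>0$ and $|z|=b$. Apply (4) to $\mu/2$. The integrand is nonpositive, so we may keep only $2b\le|\xi|\le L$. On this range,
$$\frac1{p^2+(\xi-y)^2}+\frac1{p^2+(\xi+y)^2}=\frac2{1+\xi^2}+O_b(\xi^{-4}).$$
By (6), the remainder and the omitted ranges change the integral defining $K_n$ by $O_b(1)$. Hence
$$|\mathcal L\mu(z)|\le2e^{-p(K_n-C_b)}. \tag{7}$$

We invert this bound with the contour of Newman (1980). Let $k_b$ be the integrable kernel with $\hat k_b(\xi)=(1-\xi^2/b^2)_+$, and let $D_\mu(x)=\int_{-\infty}^x\mu$. Integrating over the right half of the circle $|z|=b$, from $-ib$ to $ib$, we have
$$\int_{-\infty}^xk_b=\frac1{2\pi i}\int e^{zx}\Big(1+\frac{z^2}{b^2}\Big)\frac{dz}z .$$
Indeed, both sides have derivative $k_b$ and vanish at $-\infty$. Fubini's theorem and (7) now give, for $x\le s_n$,
$$|k_b*D_\mu(x)|=\Big|\frac1{2\pi i}\int\mathcal L\mu(z)e^{zx}\Big(1+\frac{z^2}{b^2}\Big)\frac{dz}z\Big|\le\frac2\pi\int_{-\pi/2}^{\pi/2}e^{-b(K_n-s_n-C_b)\cos\theta}d\theta\to0 .$$

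The functions $D_\mu$ are bounded by $2$ and uniformly equicontinuous. So $\|D_\mu-k_b*D_\mu\|_\infty\to0$ as $b\to\infty$, uniformly in $n$. Thus $\sup_{x\le s_n}|D_\mu(x)|\to0$. Finally, for $0\le x\le s_n$,
$$|D(x)-D(0)-D_\mu(x)|\le2\sup_{[0,s_n]}(1-\omega)\to0,$$
because $s_n\le K_n=o(L)$ for large $n$.

*Lower bound.* We return to the origin $\tau$ and put $s_n=\log(t_n/\tau)$. Along a subsequence, $s_n\ge K_n-A_0$ for some constant $A_0$. Let $\vartheta_n(\xi)=\operatorname{Im}\Phi(i\xi)$. We claim that
$$\int_{-b}^b(\vartheta_n'-K_n)^2\le Cb^3,\qquad b\ge1. \tag{8}$$

Let $\chi$ be the even trapezoid equal to $1$ on $[-2b,2b]$ and to $0$ outside $[-3b,3b]$. By (6), $\|(\chi w_n)'\|_2^2\le Cb^3$. The $L_2$ bound for Cauchy integrals thus controls the contribution of $\chi w_n$ to $\vartheta_n'$. For $|\xi|\le b$, the remaining contribution is
$$\frac1\pi\int(1-\chi(\eta))\,w_n(\eta)\frac{\eta^2+\xi^2}{(\eta^2-\xi^2)^2}\,d\eta=K_n+O(b).$$
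Here we used (6) and the fact that the fraction equals $(1+\eta^2)^{-1}+O(b^2\eta^{-4})$. This proves (8).

Define real functions $q_n,r_n$ by
$$\hat q_n(\xi)=\frac{\overline{\varphi(\xi)}}{(1+i\xi)^2\,\overline{O_n(i\xi)}},\qquad \hat r_n(\xi)=\frac{\varepsilon}{(1+i\xi)^2\,\overline{O_n(i\xi)}} .$$
Then $\varphi\hat q_n+\varepsilon\hat r_n=(1+i\xi)^{-2}O_n(i\xi)$, which is the boundary value of an $H^2$ function. Hence $\kappa*q_n=-\varepsilon r_n$ on $(-\infty,0)$.

We have $1/\overline{O_n(i\xi)}=e^{w_n-i\vartheta_n}$. The factors $\bar\varphi e^{w_n}$ and $\varepsilon e^{w_n}$ are bounded by $1$ and have derivatives $O(1+|\xi|)$. By (8), summed over dyadic $b$, the functions $e^{iK_n\xi}\hat q_n$ and $e^{iK_n\xi}\hat r_n$ and their derivatives are bounded in $L_2$. That is,
$$\int(q_n^2+r_n^2)(x)\,\{1+(x-K_n)^2\}\,dx\le C. \tag{9}$$
In particular $\|q_n\|_1\le C$.

Along a further subsequence, $q_n(\cdot+K_n)$ converges weakly in $L_2((1+x^2)dx)$ to some $q$. Bounded functions define continuous functionals on this space. So $D_n(K_n+x)\to D(x)$ for every $x$, and $\int q=\lim\hat q_n(0)=1$. Thus $\kappa*q\ne0$. By (U), there is $x_1\le-A_0$ with $D(x_1)\ne0$.

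Let $U_n$ be the standard Cauchy law shifted by $K_n$. Then $\kappa*U_n(x)\ge c/\{1+(x-K_n)^2\}$. Divide $q_n$ by a fixed constant so that $\|q_n\|\le1$. By (9), $J\le C/n$. Translate $q_n$ and $U_n$ to the right by $s_n-K_n-x_1\ge0$. Now $|D_n(s_n)|$ is bounded away from zero, and Lemma 2 with a small fixed $a$ completes the proof. ■

From here on we assume (ii) and $0<s\le B$. We write $u\lesssim v$ for $u\le B^Cv$, where $C$ depends at most on $\beta,c_0,\gamma$. The constant is absolute in (10), in Lemmas 3 and 4, and in the proof of Proposition 1. Fourier inversion gives $\kappa\le B$.

The function $\log(O_n/\varepsilon)$ is the Cauchy integral of
$$\tfrac12\log(1+n|\varphi|^2)\le\min(L,\sqrt n\,|\varphi|).$$
By (ii) its $H^2$ norm is $\lesssim1$. Its real part is nonnegative, and $|1-e^{-\zeta}|\le|\zeta|$ for $\operatorname{Re}\zeta\ge0$. Therefore
$$\|1-\varepsilon/O_n\|_{H^2}\lesssim1,\qquad \mathcal Lc_n=O_n(1-\varepsilon/O_n)\in H^2. \tag{10}$$

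Put $m=\lceil15B^2\rceil$ and $u_0=1/(4m^2)$.

**Lemma 3** *Let $\|q\|\le2$. On every interval of length at most $4B$, $\nu$ is within $2n^{-2}$ of a polynomial of degree at most $m$. If $1\le x_2-x_1\le3B$, then*
$$\sup_{[x_1,x_2+u_0]}|\nu|\lesssim n^{-2}+\sup_{x\in[x_1,x_2]}|D(x)-D(x_1)| .$$

**Proof of Lemma 3.** Removing the frequencies $|\xi|>B$ changes $\nu$ by at most $n^{-2}$. The remaining function has $j$th derivative bounded by $B^{j+1}$. Its Taylor polynomial $P$ at the midpoint of the interval has error at most
$$B(2B^2)^{m+1}/(m+1)!\le Be^{-m}\le n^{-2}.$$

Markov's inequality states that a polynomial of degree $j$ on an interval of length at least $1$ satisfies $\sup|P'|\le2j^2\sup|P|$. Take $P$ for the interval $[x_1,x_2+u_0]$. Applied to the primitive of $P$, the inequality bounds $\sup_{[x_1,x_2]}|P|$ as required. Applied to $P$ itself, it gives $\sup_{[x_1,x_2+u_0]}|P|\le2\sup_{[x_1,x_2]}|P|$. ■

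The next lemma connects square integrable perturbations with finite measures. Cutting off a perturbation on the left would create a visible disturbance at the cut. We first cancel that disturbance with delayed copies of the perturbation, chosen by the pigeonhole argument of Siegel's lemma.

**Lemma 4** *There is $M$ with $2B\le M\lesssim1$ such that the following holds. For every real $q\in L_2(\mathbb R)$ there is $q^*$ supported in $[-M,M]$ with $\|q^*\|_2\lesssim\|q\|_2$ and*
$$\big\|\kappa*q^*-1_{[0,s]}(\kappa*q)\big\|_{L_2(-\infty,s)}\lesssim\|\kappa*q\|_{L_2(-M,0)}+\varepsilon\|q\|_2 .$$

**Proof of Lemma 4.** Assume $\|q\|_2=1$. The operator
$$\Gamma u=\kappa*(1_{(0,\infty)}u)-1_{(0,\infty)}(\kappa*u)$$
has kernel $\kappa(x-z)\{I(z>0)-I(x>0)\}$ and norm at most $1$.

Outside $[-B,B]^2$, this kernel vanishes unless $|x-z|>B$. By (ii), that part has norm at most $n^{-2}$. Inside the square, replace $\kappa$ by its polynomial approximation on $[-2B,2B]$ from Lemma 3. We obtain an operator $\Gamma_0$ of rank at most $2m+2$ with $\|\Gamma-\Gamma_0\|\le5Bn^{-2}$.

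Consider the vectors $\Gamma_0[q(\cdot-jB)]$ for $0\le j<N$. Their $2^N$ subset sums lie in a ball of radius $6BN$ in dimension $2m+2$. We can choose $N=O(B^3)$ such that
$$2^N>(1+12BN/\varepsilon)^{2m+2}.$$
Two of the sums are then within $\varepsilon$ of each other. Subtracting them gives coefficients $a_j\in\{-1,0,1\}$, not all zero, such that
$$\Big\|\Gamma\sum_ja_j\,q(\cdot-jB)\Big\|_2\lesssim\varepsilon .$$

Let $j_0$ be the first index with $a_{j_0}\neq0$. We may assume $a_{j_0}=1$. Put
$$M=NB,\qquad y=-j_0B,\qquad q_0=\sum_{j\ge j_0}a_j\,q(\cdot-(j-j_0)B).$$
After translation, the previous bound reads
$$\|\kappa*(1_{(y,\infty)}q_0)-1_{(y,\infty)}(\kappa*q_0)\|_2\lesssim\varepsilon .$$

Since $s\le B$, the function $\kappa*q_0-1_{[0,s]}(\kappa*q)$ on $[y,s]$ involves only values of $\kappa*q$ on $[-M,0]$. Its $L_2(y,s)$ norm is at most $N\|\kappa*q\|_{L_2(-M,0)}$.

Take $q^*=q_0\,1_{(y,2B]}$. By (ii), the truncation at $2B$ changes the convolution by at most $Nn^{-2}$ in $L_2(-\infty,s)$. Adding the three bounds proves the lemma. ■

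**Proof of Theorem 3.** Write $\rho=\rho_n(s)$, so that $\rho\ge\varepsilon^2$.

*Upper bound.* Let $q$ be the difference of mixing distributions for $\tilde F$ and $F$, and let
$$\eta=\varepsilon+\sup_{x\le-u_0}|D(x)|.$$
By (iii), $\mathbb P(X_1\ge\tau e^{-u_0})\ge\beta c_0u_0^\gamma$. Lemma 1(a) thus gives $\mathbb E\eta^2\lesssim\varepsilon^2$. Lemma 3 on unit intervals gives $\sup_{x\le0}|\nu(x)|\lesssim\eta$.

Define $q_1$ by $\hat q_1=\hat q\,1_{[-B,B]}$. Then $\|q_1\|_2\lesssim1$ and $|\kappa*q_1-\nu|\le n^{-2}$. Applying Lemma 4 to $q_1$ gives $q^*$ and $\nu^*=\kappa*q^*$ with
$$\|q^*\|_2\lesssim1,\qquad\|\nu^*\|_{L_2(-\infty,0)}+\|\nu^*-\nu\|_{L_2(0,s)}\lesssim\eta .$$

Let $\nu_+^*$ and $\nu_-^*$ be the restrictions of $\nu^*$ to the positive and negative half-lines. As $1/O_n$ is bounded, $\mathcal L\nu_+^*/O_n=\mathcal Lv$ for some $v\in L_2(0,\infty)$. On the boundary,
$$|\hat v|\le|\hat q^*|+|\hat\nu_-^*|/\varepsilon,$$
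so $\|v\|_2\lesssim\eta/\varepsilon$. Since $\nu_+^*=\varepsilon v+c_n*v$, Young's inequality gives
$$\|\nu^*\|_{L_2(0,s)}\le\Big(\varepsilon+\int_0^s|c_n|\Big)\|v\|_2\lesssim\sqrt\rho\,\eta/\varepsilon .$$
The same bound follows for $\|\nu\|_{L_2(-1,s)}$. Lemma 3 on $[-1,s]$ and $|D(-1)|\le\eta$ then give
$$|D(s)|+|\nu(s)|\lesssim\sqrt\rho\,\eta/\varepsilon .$$
Squaring and taking expectations settles $F(t)$ and $tf(t)$.

For the hazard rate, if $1/L\le\beta$ then
$$t|\tilde h(t)-h(t)|\le L|\nu(s)|+BL\beta^{-1}|D(s)|.$$
Otherwise $n<e^{1/\beta}$. In that case the error is $\lesssim1$ and $\rho\ge1/n\gtrsim1$, so the bound also holds.

*Lower bound.* We first construct a signed measure $q$ on $[-M,M]$ such that
$$\|q\|\le1,\qquad\|\nu\|_{L_2(-\infty,0)}\lesssim\varepsilon,\qquad\max_{[-2B,s]}|\nu|\gtrsim\sqrt\rho,\qquad\max_{[-2B,s]}|D|\gtrsim\sqrt\rho. \tag{11}$$

Define the real function $q_2$ by $\hat q_2=\bar\varphi/\overline{O_n(i\,\cdot)}$. Since $|\hat q_2|\le\min(1,\sqrt n|\varphi|)$, we have $\|q_2\|_2\lesssim1$. On the imaginary axis,
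$$\varphi\,\hat q_2=(O_n-\varepsilon)+\varepsilon\,\overline{(1-\varepsilon/O_n)} .$$
By (10), $\kappa*q_2$ equals $c_n$ on $(0,\infty)$ and has norm $\lesssim\varepsilon$ in $L_2(-\infty,0)$. Lemma 4 gives $q^*$ on $[-M,M]$ with
$$\|q^*\|_1\lesssim1,\qquad\|\kappa*q^*-1_{[0,s]}c_n\|_{L_2(-\infty,s)}\lesssim\varepsilon .$$

Suppose first that $\rho\ge B^{A_1}\varepsilon^2$, where $A_1$ is a large absolute constant. Let $q$ be $q^*$ divided by a fixed power of $B$ that makes $\|q\|\le1$. The first three properties in (11) follow. The fourth follows from Lemma 3, whose term $n^{-2}$ is absorbed when $A_1$ is large.

If instead $\rho<B^{A_1}\varepsilon^2$, let $q$ be the point mass $\varepsilon$ at $-B$. Then $\|\nu\|_2^2\le B\varepsilon^2$ and $D(0)\ge\int_{-2B}^0\nu\ge\varepsilon/2$. So (11) holds in this case too.

Let $U$ be uniform on $[-M-2B,B]$. On $[-M-B,0]$ we have $\kappa*U\gtrsim1$. To the left of $-M-B$, the integrand of $J$ is at most $\kappa*|q|$, whose integral there is at most $n^{-2}$. Hence $J\lesssim1/n$. Lemma 2 therefore applies with $a=B^{-A_2}$, for any large constant $A_2$, to every right translate of $(q,U)$.

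For $Z=F(t)$, translate a maximizer of $|D|$ on $[-2B,s]$ to $s$. The targets differ by $a|D(s)|\gtrsim\sqrt\rho$.

For $Z=tf(t)$, translate a maximizer of $|\nu|$ instead. The targets differ by $a|\nu(s)|\gtrsim\sqrt\rho$.

For $Z=th(t)$, use the same translation as for the density. By (5) and (11), $|D(s)|\lesssim|\nu(s)|$, with a constant that does not depend on $A_2$. Moreover,
$$t\{h_+(t)-h_-(t)\}=a\,\frac{\nu(s)\bar F_-(t)+g_-(s)D(s)}{\bar F_+(t)\bar F_-(t)} .$$
Here $g_-(s)\le2aB$ and $\bar F_\pm(t)\in[1/2,1]$. For large $A_2$ the modulus is at least $a|\nu(s)|/4\gtrsim\sqrt\rho$. In all three cases $R_n(t)\gtrsim\rho$. ■

**Proof of Proposition 1.** Expression (2) is $\inf_pe^{2ps}O_n(p)^2$. The real part of $(2/\pi)\arctan((p+iy)/r)$ is the mass that the Cauchy law with centre $y$ and scale $p$ puts outside $[-r,r]$. This mass increases with $|y|$. By (3), $|O_n(p+iy)|$ is nonincreasing in $|y|$.

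Plancherel's theorem and (10) give, for every $p>0$,
$$\int_0^sc_n^2\le\frac{e^{2ps}}{2\pi}\int|\mathcal Lc_n(p+iy)|^2dy\lesssim e^{2ps}O_n(p)^2 .$$
Together with $\varepsilon\le O_n(p)$, this proves one inequality.

For the other we use a saddle point. By (3),
$$\Phi'(z)=\frac2\pi\int\frac{r\,dw_n(r)}{r^2+z^2},\qquad-\Phi''(z)=\frac4\pi\int\frac{rz\,dw_n(r)}{(r^2+z^2)^2}.$$
The measure $dw_n$ on $(0,\infty)$ has mass at most $B$. Hence $0\le-p^2\Phi''(p)\le2p\Phi'(p)\le B$.

Let $k\ge2$ be an absolute integer, fixed below. Let $p>0$ solve $\Phi'(p)+k/p=s$, and put
$$V=k/p^2-\Phi''(p),\qquad\lambda=p^2V .$$
Both $ps$ and $\lambda$ lie in $[k,k+B]$.

On $(0,\infty)$ let $v(x)=p^kx^{k-1}/(k-1)!$ and $u=\varepsilon v+c_n*v$. Then
$$|u(s)|\le v(s)\Big(\varepsilon+\int_0^s|c_n|\Big)\lesssim p\sqrt{\rho_n(s)}. \tag{12}$$
Since $\mathcal Lu(z)=O_n(z)(p/z)^k$, Laplace inversion gives
$$u(s)=\frac{e^{ps}O_n(p)}{2\pi}\int e^{E(y)}dy,\qquad E(y)=iys-\Phi(p+iy)+\Phi(p)-k\log(1+iy/p).$$

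We have $E(0)=E'(0)=0$. For $|y|\le p/4$, the integrand of $\Phi''(p+iy)$ is $1+O(|y|/p)$ times its value at $y=0$, uniformly in $r$. So $E''(y)=-V\{1+O(|y|/p)\}$, with an absolute constant. There is therefore an absolute $\theta\in(0,1/4]$ such that
$$E(y)=-\tfrac12Vy^2\{1+O(|y|/p)\},\qquad\operatorname{Re}E(y)\le-\tfrac14Vy^2,\qquad|y|\le\theta p .$$
For $|y|>\theta p$, the monotonicity of $|O_n(p+iy)|$ and $k\ge2$ give
$$|e^{E(y)}|\le\frac{2e^{-\theta^2\lambda/4}}{1+y^2/p^2}.$$

Substituting $y=\zeta/\sqrt V$, these bounds show that $\sqrt V\int e^{E(y)}dy\to\sqrt{2\pi}$ as $\lambda\to\infty$, uniformly in all other quantities. Fix $k$ so that the modulus of this expression is at least $1$ whenever $\lambda\ge k$. Then
$$|u(s)|\ge\frac{p\,e^{ps}O_n(p)}{2\pi\sqrt\lambda}\gtrsim p\,e^{ps}O_n(p).$$
Comparison with (12) gives $e^{2ps}O_n(p)^2\lesssim\rho_n(s)$. ■
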